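\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\dist}{\operatorname{dist}}

\title{A Strongly Sub-feasible SQP Algorithm\\
That Is Accelerated by Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats nonlinear programs with inequality and equality constraints,
using first derivatives only. We give a sequential quadratic programming (SQP)
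algorithm that starts anywhere and never loses a satisfied inequality. If its
iterates are bounded, it converges globally and Q-superlinearly under a
Mangasarian--Fromovitz condition and quadratic growth. Nothing is assumed about
Hessian approximations. When the Hessians are Lipschitz, the algorithm
asymptotically evaluates the gradients once per iteration, and its R-order is at
least the positive root $\tau_\kappa$ of $t^{\kappa+1}=t^\kappa+1$. The index
$\kappa$ never exceeds the dimension $r$ of the null space of the active
gradients. If these gradients satisfy $q-1$ independent linear relations, then
$\kappa=\lfloor r/q\rfloor$ for generic Hessians. Thus the failure of linear
independence raises the order, up to $2$ in any dimension. Finally, we show that
for $\kappa\ge2$ no deterministic first-order method can guarantee an order
above $\tau_{\kappa-2}$.
\end{abstract}

\section{Introduction}\label{sec1}

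The subject of this paper is the problem
\begin{equation}\label{P}
\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i\in I_1,\qquad f_i(x)=0,\ i\in I_2,
\end{equation}
with smooth $f_i:\R^n\to\R$ and $I:=I_1\cup I_2=\{1,\dots,m\}$. Its feasible set
is $\Omega$, and $g_i:=\nabla f_i$. Following Mayne and Polak \cite{MP}, we
associate with it the problems
\begin{equation}\label{Pc}
\min F_c(x):=f_0(x)-c\sum_{i\in I_2}f_i(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i\in I,
\end{equation}
where $c>0$. Their common feasible set is $\Omega^+$.

Guo, Bai and Jian \cite{GBJ} use \eqref{Pc} to build an SQP algorithm that starts
anywhere, enters $\Omega^+$ after finitely many iterations, and converges
Q-superlinearly without strict complementarity \cite[Theorem 4.8]{GBJ}. They
assume $C^2$ data, bounded iterates, a linear independence constraint
qualification (LICQ) at every point, and the strong second-order sufficient
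condition. They also assume that the Hessian approximations are bounded,
uniformly positive definite, and satisfy a Dennis--Mor\'e condition. No order of
convergence is obtained. Recent methods with related feasibility properties
appear in \cite{LM,THHJL}; the first has a sublinear complexity bound, and the
second is analysed under LICQ.

Two other lines of work bear on this theorem. The first removes LICQ.
Stabilized SQP converges superlinearly near a multiplier that satisfies the
second-order sufficient condition (SOSC), with no constraint qualification
\cite{FS}. A quasi-Newton version is studied in \cite{F}. Wu, Wang and Hu
\cite{WWH} recently obtained primal Q-quadratic convergence under SOSC with exact
Hessians. These methods do not preserve feasibility. Under the
Mangasarian--Fromovitz constraint qualification (MFCQ) and quadratic growth, it
can happen that no multiplier satisfies SOSC \cite{A1}. Anitescu \cite{A2} proved
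superlinear convergence in that setting, using exact Hessians and possibly
nonconvex quadratically constrained subproblems.

The second line concerns the order attainable without Hessians. Let $\tau_j$ be
the positive root of
\[
t^{j+1}=t^j+1 .
\]
Thus $\tau_0=2$, $\tau_1=1.618\dots$, and $\tau_j-1\sim(\ln j)/j$. For regular
problems in $n$ variables, secant methods reach the R-order $\tau_n$ when their
steps stay in general position \cite{OR,Sc}. Griewank, Schlenkrich and Walther
\cite{GSW} reach it without that assumption. This order tends to $1$ as $n$
grows.

We show that dependence among the active gradients, normally an obstacle, can be
used to pass this order. Each linear relation among $g_0(x^*)$ and the active
gradients at a solution $x^*$ gives a combination $L$ of the functions with
$\nabla L(x^*)=0$. If $L$ were quadratic, then for all $u$ and $y$
\begin{equation}\label{ident}
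\begin{aligned}
(\nabla L(u)-\nabla L(y))^T(x^*-y)+\nabla L(y)^T(u-y)&=0,\\
\nabla L(y)^T(x^*-y)+2(L(y)-L(x^*))&=0 .
\end{aligned}
\end{equation}
Both equations are linear in $x^*$ and contain no Hessian. The second is usable
when $L$ involves only constraints, because then $L(x^*)=0$. With $q$ relations,
each stored point supplies $q$ equations. So about $r/q$ recent points can
determine the $r$ tangential coordinates of $x^*$, and the older, less accurate
points are not needed. The resulting algorithm has the following properties when
its iterates are bounded.
\begin{itemize}
\item The starting point is arbitrary and an inequality $f_i\le0$, once
satisfied, stays satisfied. After finitely many iterations the iterates lie in
$\Omega^+$, $c$ is fixed, and $F_c$ does not increase. Every accumulation point
is a KKT point of \eqref{P}. An MFCQ-type condition replaces LICQ
(Theorem~\ref{thm:global}).
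\item For $C^2$ data, quadratic growth gives Q-superlinear convergence. This
replaces the strong second-order condition and all the assumptions of \cite{GBJ}
on Hessian approximations (Theorem~\ref{thm:super}).
\item For Lipschitz Hessians, the R-order per gradient evaluation is at least
$\tau_\kappa$, where the index $\kappa\le r$ is given by
Definition~\ref{def:index}. This is the main result (Theorem~\ref{thm:main}).
\item Generically $\kappa=\lfloor r/q\rfloor$. In particular, the order is
generically at least $2$ whenever $n$ or more constraints are active, whatever
their rank (Proposition~\ref{prop:generic}).
\item For $\kappa\ge2$, no deterministic first-order method can guarantee more
than $\tau_{\kappa-2}$ (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. The safeguard is a phase I--phase II feasible
direction step \cite{PTM}. Active constraints are identified as in \cite{FFK}.
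Reduction to an overdetermined system after identifying the degeneracy appears in
\cite{IS}, and is related to \cite{W} and to deflation \cite{LVZ}. Reading a
Hessian column as a row is familiar from sparse Hessian estimation \cite{PT}. In
one variable, the second identity in \eqref{ident} is Schr\"oder's step for a
double root. The lower bound is a resisting-oracle argument \cite{BWW,NY}. To our
knowledge, the index $\kappa$, the acceleration it measures, and its
near-optimality are new.

Section~\ref{sec2} describes the algorithm. Sections~\ref{sec3} and \ref{sec4}
prove global convergence and the rate. Section~\ref{sec5} contains examples and
the lower bound, and Section~\ref{sec6} concludes.

As in \cite{GBJ}, we put $\varphi(x):=\max\{0,f_i(x):i\in I\}$,
$I^+(x):=\{i\in I:f_i(x)>0\}$ and $I^-(x):=I\setminus I^+(x)$. We set
$\bar f_i(x):=f_i(x)-\varphi(x)$ on $I^+(x)$ and $\bar f_i(x):=f_i(x)$ on
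$I^-(x)$, and
\[
I(x):=I_2\cup\{i\in I_1:\bar f_i(x)=0\}.
\]
For $B\subseteq I$, $f_B$ is the vector $(f_i)_{i\in B}$. The Moore--Penrose
inverse of $N$ is $N^\dagger$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

\section{Description of algorithm}\label{sec2}

\begin{assumption}\label{as1}
(i) The functions $f_i$, $i\in\{0\}\cup I$, are continuously differentiable.

(ii) For every $x$, if $\sum_{i\in I(x)}u_ig_i(x)=0$ and $u_i\ge0$ for
$i\in I(x)\cap I_1$, then $u=0$.
\end{assumption}

On $\Omega$, part (ii) is MFCQ. In \cite{GBJ} the same gradients are required to
be linearly independent.

The parameter $c$ is controlled by the polyhedron
\[
\Lambda(x):=\Big\{\mu\in\R^m:\ \Big\|g_0(x)+\sum_{i\in I}\mu_ig_i(x)\Big\|_\infty\le1,\ \
\sum_{i\in I_1}\mu_i|f_i(x)|\le1,\ \ \mu_i\ge0\ (i\in I_1)\Big\}.
\]
For $x\in\Omega^+$, let $\nu_c(x)$ be the norm of the solution of
\begin{equation}\label{QP}
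\min\ \nabla F_c(x)^Td+\tfrac12\|d\|^2\quad\text{s.t.}\quad f_i(x)+g_i(x)^Td\le0,\ i\in I.
\end{equation}
This number vanishes exactly at the KKT points of \eqref{Pc}.

The safeguard direction comes from the subproblem
\begin{equation}\label{QP2}
\min_{v,\gamma}\ \gamma+\tfrac12\|v\|^2\quad\text{s.t.}\quad
\bar f_i(x)+g_i(x)^Tv\le\gamma,\ i\in I,\qquad
\nabla F_c(x)^Tv\le\gamma\ \text{ if }x\in\Omega^+ .
\end{equation}
Its KKT conditions give weights $u_i\ge0$, $i\in\{0\}\cup I$, with sum $1$ and
with $u_0=0$ if $x\notin\Omega^+$, such that
\begin{equation}\label{dual}
v=-u_0\nabla F_c(x)-\sum_{i\in I}u_ig_i(x),\qquad
-\gamma=\|v\|^2+\sum_{i\in I}u_i|\bar f_i(x)| .
\end{equation}
The steplength is the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which
\begin{equation}\label{LS}
\begin{aligned}
&f_i(x+tv)\le0\quad(i\in I^-(x)),\qquad
f_i(x+tv)\le\varphi(x)+\tfrac12t\gamma\quad(i\in I^+(x)),\\
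&F_c(x+tv)\le F_c(x)+\tfrac12t\gamma\quad\text{if }x\in\Omega^+ .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ls}
Under Assumption~\ref{as1}, the search \eqref{LS} is finite. For fixed $c$ and
$\eta>0$, the steplength is bounded away from zero on every bounded set of points
at which $\gamma\le-\eta$.
\end{lemma}

\begin{proof}
If $\gamma=0$, then $v=0$ and $t=1$ is accepted. In general, $v$ is bounded on
bounded sets by \eqref{dual}. Since $\bar f_i\le0$, we have for $t\le1$
\[
f_i(x+tv)\le f_i(x)-t\bar f_i(x)+t\gamma+o(t)\le f_i(x)-\bar f_i(x)+t\gamma+o(t),
\]
uniformly on bounded sets. Here $f_i(x)-\bar f_i(x)$ is $0$ on $I^-(x)$ and
$\varphi(x)$ on $I^+(x)$. For $x\in\Omega^+$ we also have
$F_c(x+tv)\le F_c(x)+t\gamma+o(t)$. Both claims follow.
\end{proof}

We turn to the fast step. Given $B\subseteq A\subseteq I$, put
$J:=(\{0\}\cup A)\setminus B$ and
\begin{equation}\label{hat}
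\begin{aligned}
N(x)&:=(g_i(x),\ i\in B), & P(x)&:=\mathrm{Id}-N(x)N(x)^\dagger,\\
\hat g_i(x)&:=P(x)g_i(x), & \hat f_i(x)&:=f_i(x)-(N(x)^\dagger g_i(x))^Tf_B(x).
\end{aligned}
\end{equation}
The following procedure solves a weighted form of \eqref{ident}. It then moves
away from the estimate on purpose, by slightly more than the estimate's error.
This prescribes the direction of the next error and keeps later systems well
conditioned.

\begin{procedure}\label{proc}
The input consists of $A,B$, a base point $y$, a finite set $\cM$ of pairs
$(u,\rho)\in\R^n\times(0,\infty)$, numbers $\nu,K>0$, and vectors $w,p$.

(a) If $P(y)=0$, put $d:=0$, $\delta:=0$ and go to (b). Otherwise consider the
equations
\begin{align}
\rho^{-2}\big[(\hat g_i(u)-\hat g_i(y))^Td+\hat g_i(y)^T(u-y)\big]&=0,
&&(u,\rho)\in\cM,\ i\in J,\label{row1}\\
\nu^{-2}\big[\hat g_i(y)^Td+2\hat f_i(y)\big]&=0,&&i\in J\setminus\{0\}.\label{row2}
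\end{align}
Let $E$ be their coefficient matrix and
$\sigma:=\min\{\|Ed\|:N(y)^Td=0,\ \|d\|=1\}$. If $\sigma=0$, the procedure fails.
Otherwise let $d$ be the least-squares solution in $\ker N(y)^T$, and put
\[
\delta:=K^3\nu\,(\nu+1/\sigma).
\]

(b) Put $z^0:=y+d+\delta P(y)w$ and $z^{j+1}:=z^j-(N(y)^\dagger)^Tf_B(z^j)$ for
$j=0,1$.

(c) Put $z^3:=z^2+K\delta^2p$, and return $z:=z^3+2\varphi(z^3)p$.
\end{procedure}

At iteration $k$, a returned point $z$ is called \emph{acceptable} if
\begin{equation}\label{acc}
z\in\Omega^+\quad\text{and}\quad F_{c_k}(z)\le F_{c_k}(x^k)-(\nu_k+\|z-x^k\|)^3 .
\end{equation}

\begin{algorithm}\label{alg}
Choose $x^0\in\R^n$, $c_{-1}>0$ and $w_0,\dots,w_n\in\R^n$. Extend $(w_k)$ to all
integers with period $n+1$, and set $k:=0$.

\textbf{Step 1.} If $x^k\notin\Omega^+$, put $c_k:=c_{k-1}$ and go to Step 6.
Otherwise put $c_k:=2c_{k-1}$ if there are $\mu\in\Lambda(x^k)$ and $i\in I_2$
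with $\mu_i\le-c_{k-1}$, and $c_k:=c_{k-1}$ if not.

\textbf{Step 2.} Put $\nu_k:=\nu_{c_k}(x^k)$. If $\nu_k=0$, stop when
$x^k\in\Omega$, and go to Step 6 when $x^k\notin\Omega$. Otherwise put
$K_k:=1+|\ln\nu_k|$.

\textbf{Step 3.} Put $A_k:=\{i\in I:f_i(x^k)\ge-\sqrt{\nu_k}\}$. Scan $A_k$ in
increasing order. Keep $i$ if $g_i(x^k)$ is at distance greater than
$\sqrt{\nu_k}$ from the span of the gradients already kept. Let $B_k$ be the set
of kept indices. Let $p^k$ be the shortest vector with $g_i(x^k)^Tp^k\le-1$ for
all $i\in A_k$; if there is none, go to Step 6. In Steps 4 and 5,
Procedure~\ref{proc} uses $(A,B,\nu,K,w,p)=(A_k,B_k,\nu_k,K_k,w_k,p^k)$.

\textbf{Step 4.} Go to Step 5 if $k$ is a power of two, if $x^k$ was not produced
by Step 4 or 5, or if $(A_k,B_k)\ne(A_{k-1},B_{k-1})$. Otherwise let $k_0$ be the
last iteration at which Step 5 was executed. Run the procedure with $y:=x^k$ and
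\[
\cM:=\cM_{k_0}\cup\{(x^l,\nu_l):\ k_0<l<k,\ l\ge k-n\}.
\]
If it returns an acceptable $z$ with $\nu_{c_k}(z)\le\nu_k/K_k$, put
$x^{k+1}:=z$ and go to Step 7.

\textbf{Step 5.} Put $y:=x^k-(N(x^k)^\dagger)^Tf_B(x^k)$, and let $(Z_j)$ be an
orthonormal basis of $\ker N(y)^T$. Run the procedure with this $y$ and
\[
\cM:=\cM_k:=\{(y,\nu_k)\}\cup\{(y+\nu_kZ_j,\nu_k)\}_j .
\]
If it returns an acceptable $z$, put $x^{k+1}:=z$ and go to Step 7.

\textbf{Step 6.} Compute $(v^k,\gamma_k)$ from \eqref{QP2} and $t_k$ from
\eqref{LS}, at $x^k$ with $c=c_k$. Put $x^{k+1}:=x^k+t_kv^k$.

\textbf{Step 7.} Increase $k$ by one and return to Step 1.
\end{algorithm}

The subproblems are linear programs, convex quadratic programs and linear algebra
computations. An iteration evaluates the gradients at no more than $n+3$ points.
By \eqref{LS} and \eqref{acc}, $I^-(x^k)\subseteq I^-(x^{k+1})$ for all $k$.

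If $\lambda$ is a multiplier of \eqref{Pc} at a point of $\Omega$, then
\begin{equation}\label{mult}
\mu_i=\lambda_i\quad(i\in I_1),\qquad\mu_i=\lambda_i-c\quad(i\in I_2)
\end{equation}
defines a multiplier of \eqref{P}. So the algorithm can stop only at a KKT point
of \eqref{P}.

\section{Global convergence}\label{sec3}

From now on, the algorithm is supposed to generate an infinite sequence.

\begin{assumption}\label{as2}
The sequence $\{x^k\}$ is bounded.
\end{assumption}

\begin{lemma}\label{lem:finite}
Under Assumptions~\ref{as1} and \ref{as2}, for all large $k$ we have
$x^k\in\Omega^+$ and $c_k=c$, a constant.
\end{lemma}

\begin{proof}
Suppose that no iterate lies in $\Omega^+$. Then
$0<\varphi(x^{k+1})\le\varphi(x^k)+\frac12t_k\gamma_k$, so $t_k\gamma_k\to0$. By
Lemma~\ref{lem:ls}, $\gamma_k\to0$. Take a subsequence on which $x^k\to\bar x$,
$I^+(x^k)$ is constant, and the weights in \eqref{dual} tend to some $u$. Then
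$\sum_{i\in I}u_ig_i(\bar x)=0$ and $\sum_{i\in I}u_i=1$. If $u_i>0$, then
$\bar f_i(x^k)\to0$. Hence $f_i(\bar x)\in\{0,\varphi(\bar x)\}$ and
$i\in I(\bar x)$. This contradicts Assumption~\ref{as1}(ii). So some iterate lies
in $\Omega^+$, and then all later ones do.

Suppose that $c_k$ is doubled infinitely often. Along a subsequence, there are
$\mu^k\in\Lambda(x^k)$ with $\|\mu^k\|\to\infty$, $\mu^k/\|\mu^k\|\to u$ and
$x^k\to\bar x$. Then $\sum_iu_ig_i(\bar x)=0$, while $u_i\ge0$ and
$u_if_i(\bar x)=0$ for $i\in I_1$. This again contradicts
Assumption~\ref{as1}(ii).
\end{proof}

We write $F:=F_c$ for this final value of $c$.

\begin{theorem}\label{thm:global}
Under Assumptions~\ref{as1} and \ref{as2}, $F(x^k)$ is eventually nonincreasing
and $\|x^{k+1}-x^k\|\to0$. Every accumulation point $\bar x$ is a KKT point of
\eqref{P}. Every multiplier $\mu$ of \eqref{P} at $\bar x$ satisfies $\mu_i>-c$
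for $i\in I_2$.
\end{theorem}

\begin{proof}
For large $k$, Steps 4 and 5 decrease $F$ by at least
$(\nu_k+\|x^{k+1}-x^k\|)^3$. Step 6 decreases it by at least
$\frac12t_k|\gamma_k|\ge\frac12\|x^{k+1}-x^k\|^2$. Since $F(x^k)$ is bounded,
these decreases tend to zero, and the first claim follows.

Let $x^k\to\bar x\in\Omega^+$ along a subsequence. After thinning it, either
$\nu_k\to0$, or Step 6 is always used and $\gamma_k\to0$ by Lemma~\ref{lem:ls}.
In the first case, normalize the KKT conditions of \eqref{QP} and pass to the
limit. In the second case, pass to the limit in \eqref{dual}. Either way,
$\bar x$ is a Fritz John point of \eqref{Pc}. By Assumption~\ref{as1}(ii) it is a
KKT point, with some multiplier $\lambda$.

Define $\mu$ by \eqref{mult}. By continuity, $\mu\in\Lambda(x^k)$ for large $k$
in the subsequence. As $c$ is no longer doubled, $\mu_i>-c$ for $i\in I_2$. Thus
$\lambda_i>0$ and $f_i(\bar x)=0$ for these $i$, so $\bar x$ is a KKT point of
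\eqref{P}. Any other multiplier of \eqref{P} at $\bar x$ also belongs to
$\Lambda(x^k)$ for large $k$ in the subsequence, and obeys the same bound.
\end{proof}

\section{Rate of convergence}\label{sec4}

Assumptions~\ref{as1} and \ref{as2} hold throughout this section, together with
the following one.

\begin{assumption}\label{as3}
(i) The functions $f_i$ are twice continuously differentiable.

(ii) For some accumulation point $x^*$ of $\{x^k\}$ and some $a_0>0$, we have
$f_0(x)\ge f_0(x^*)+a_0\|x-x^*\|^2$ for all $x\in\Omega$ near $x^*$.
\end{assumption}

Let $A:=I(x^*)$ be the active set and $\Lambda^*$ the multiplier set of \eqref{P}
at $x^*$. It is compact by MFCQ. Write $g_i^*:=g_i(x^*)$, $e_k:=\|x^k-x^*\|$, and
$L(x,\mu):=f_0(x)+\sum_{i\in I}\mu_if_i(x)$.

We use the following standard result (\cite[Chapter 3]{BS}; see also \cite{A1}).
At a KKT point of a $C^2$ program satisfying MFCQ, quadratic growth is equivalent
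to
\begin{equation}\label{soc}
\max_{\mu\in\Lambda^*}d^T\nabla^2_{xx}L(x^*,\mu)d>0
\quad\text{for every critical direction }d\ne0 .
\end{equation}
A direction is critical if $g_0^{*T}d\le0$, $g_i^{*T}d\le0$ for $i\in A\cap I_1$,
and $g_i^{*T}d=0$ for $i\in I_2$. In particular, the second-order condition of
\cite{GBJ} implies Assumption~\ref{as3}(ii).

\begin{lemma}\label{lem:growth}
There is $a>0$ such that
\begin{equation}\label{QG}
F(x)\ge F(x^*)+a\|x-x^*\|^2\quad\text{for all }x\in\Omega^+\text{ near }x^* .
\end{equation}
Moreover, $x^k\to x^*$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:global}, \eqref{mult} is a bijection between the multipliers
of \eqref{Pc} and of \eqref{P} at $x^*$, and $\lambda_i>0$ for $i\in I_2$.
Corresponding Lagrangians are equal. The positivity of these $\lambda_i$ makes
the two critical cones equal. Both problems satisfy MFCQ, so the equivalence
above gives \eqref{QG}.

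All accumulation points lie in $\Omega^+$ and have the same value of $F$. By
\eqref{QG}, $x^*$ is isolated among them. Since $\|x^{k+1}-x^k\|\to0$, the whole
sequence converges.
\end{proof}

By Gordan's theorem there is $\bar p$ with $g_i^{*T}\bar p\le-1$ for $i\in A$.
For $p$ in a bounded set with $g_i^{*T}p\le-3/4$ $(i\in A)$, the mean value
theorem gives
\begin{equation}\label{repair}
z+2\varphi(z)p\in\Omega^+\quad\text{for all $z$ near }x^* .
\end{equation}

The next error bound is essentially due to Anitescu \cite{A1}. We include a
proof.

\begin{lemma}\label{lem:eb}
For $x\in\Omega^+$ near $x^*$, we have $\nu_c(x)\asymp\|x-x^*\|$.
\end{lemma}

\begin{proof}
Let $x\to x^*$ in $\Omega^+$ and $e:=\|x-x^*\|$. Let $(d,\lambda)$ be a KKT pair
of \eqref{QP}. Comparison with $0$ gives $\|d\|\le2\|\nabla F(x)\|$. A small
fixed multiple of $\bar p$ is a uniform Slater point of \eqref{QP}, so $\lambda$
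is bounded. Every limit of $(d,\lambda)$ is a KKT pair of \eqref{QP} at $x^*$.
Hence $d\to0$, and $\lambda$ is eventually supported in $A$.

Put $h:=x+d-x^*$. For $i\in A$,
\[
b_i:=f_i(x)+g_i(x)^Td=g_i^{*T}h+O(e^2+e\|d\|).
\]
Let $\lambda^*$ be a multiplier of \eqref{Pc} at $x^*$. Then
\[
d=-\sum_{i\in A}(\lambda_i-\lambda_i^*)g_i^*+O(e),\qquad
\sum_{i\in A}(\lambda_i-\lambda_i^*)b_i=-\sum_{i\in A}\lambda_i^*b_i\ge0 .
\]
It follows that $\|d\|^2-e\|d\|\le d^Th\le O(e^2+e\|d\|)$, so $\|d\|=O(e)$.

For the reverse bound, suppose that $\|d\|=o(e)$ along a sequence. We may assume
that $\lambda$ has constant support $S$ and tends to $\bar\lambda$, a multiplier
at $x^*$. Put $x':=x+d$ and $\ell:=F+\sum_i\lambda_if_i$. Then
\[
\varphi(x')=o(e^2),\qquad f_i(x')=o(e^2)\quad(i\in S),\qquad\nabla\ell(x')=o(e).
\]
The vector $\nabla\ell(x^*)=\sum_{i\in S}(\lambda_i-\bar\lambda_i)g_i^*$ is
$O(e)$ and lies in the span of $\{g_i^*\}_{i\in S}$. The projection of $h$ on this
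span is $O(e^2)$, because $g_i^{*T}h=f_i(x')+O(e^2)$. By the trapezoidal rule,
\[
F(x')-F(x^*)=\ell(x')-\ell(x^*)+o(e^2)
=\tfrac12(\nabla\ell(x')+\nabla\ell(x^*))^Th+o(e^2)=o(e^2).
\]
By \eqref{repair}, the point $x'+2\varphi(x')\bar p$ lies in $\Omega^+$. It is at
distance $(1+o(1))e$ from $x^*$, and its value is $F(x^*)+o(e^2)$. This
contradicts \eqref{QG}.
\end{proof}

Thus $\nu_k\asymp e_k$. Also $\nu_k>0$ for large $k$, since otherwise $x^k=x^*$
and the algorithm stops. It follows that $A_k=A$ for large $k$.

Scan $A$ in increasing order, and keep each $i$ for which $g_i^*$ is independent
of the gradients already kept. Call the resulting set $B$. By induction along the
scan, the distance tested in Step 3 is $O(e_k)$ for $i\notin B$, and is bounded
away from zero for $i\in B$. Hence $B_k=B$ for large $k$. For large $k$ the
vectors $p^k$ exist, are bounded, and satisfy $g_i^{*T}p^k\le-1+o(1)$ for
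$i\in A$.

We use \eqref{hat} with these $A$ and $B$, and put
\[
T:=\{d:g_i^{*T}d=0,\ i\in A\},\quad P^*:=P(x^*),\quad
r:=\dim T=n-|B|,\quad q:=|J|=1+|A|-|B| .
\]
So $P^*$ is the orthogonal projector onto $T$, and LICQ means $q=1$. For each
$i\in J$, including $i=0$, there is a unique $\pi_i$ with $g_i^*=N(x^*)\pi_i$.
Define
\[
L_i:=f_i-\pi_i^Tf_B,\qquad M_i:=P^*\nabla^2L_i(x^*)P^* .
\]
Then $\nabla L_i(x^*)=0$. A combination $\sum_{i\in\{0\}\cup A}u_if_i$ has zero
gradient at $x^*$ exactly when it equals $\sum_{i\in J}u_iL_i$. Therefore the
spaces
\[
\cH:=\operatorname{span}\{M_i:i\in J\},\qquad
\cH_0:=\operatorname{span}\{M_i:i\in J\setminus\{0\}\}
\]
do not depend on the choice of the basis $B$.

Every vector of $T$ is critical. So \eqref{soc} and compactness give $a_1,a_2>0$
such that, for $v\in T$ and with $\mu_0:=1$,
\begin{equation}\label{inj}
\max_{\mu\in\Lambda^*}\sum_{i\in J}\mu_iv^TM_iv\ge a_1\|v\|^2,\qquad
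\max_{i\in J}|v^TM_iv|\ge a_2\|v\|^2 .
\end{equation}

\begin{definition}\label{def:index}
Write $\cH v:=\{Mv:M\in\cH\}$. The \emph{index} $\kappa$ of $x^*$ is the least
$j\ge0$ for which there are $v_0,\dots,v_j\in\R^n$ with
\begin{equation}\label{span}
\cH_0v_0+\cH v_1+\dots+\cH v_j=T .
\end{equation}
The vectors $w_0,\dots,w_n$ are \emph{admissible} at $x^*$ if $r=0$, or if for
every $l$ we have $P^*w_l\ne0$ and \eqref{span} holds for
$(v_0,\dots,v_\kappa)=(w_l,\dots,w_{l-\kappa})$.
\end{definition}

\begin{lemma}\label{lem:index}
We have $\kappa\le r$. For a given problem, almost every $(w_0,\dots,w_n)$ is
admissible at all points that satisfy the growth condition in
Assumption~\ref{as3}(ii).
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_r$ be a basis of $T$. If $v\in T$ is orthogonal to every
$\cH v_l$, then $M_iv=0$ for all $i$, so $v=0$ by \eqref{inj}. Hence
$\kappa\le r$.

For $j=\kappa$, \eqref{span} holds wherever a certain nonzero polynomial in
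$(v_0,\dots,v_\kappa)$, a minor, does not vanish. Since $\kappa\le n$, the indices
$l,\dots,l-\kappa$ are distinct modulo $n+1$. So inadmissible choices form a null
set for each $x^*$. The points in question are strict local minimizers, and there
are at most countably many of these.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $x\to x^*$, $h:=x-x^*$ and $\Delta(x):=\|f_B(x)\|+\|h\|^2$. Then
\begin{align}
&h-P^*h=O(\Delta(x)),\qquad h-P(x)h=O(\Delta(x)),\label{E0}\\
&f_i(x)-f_i(x^*)=O(\Delta(x)),&&i\in\{0\}\cup A,\label{E1}\\
&\hat g_i(x)=M_ih+O(\Delta(x))+o(\|h\|),&&i\in J,\label{E2}\\
&2\hat f_i(x)=h^TM_ih+O(\|h\|\Delta(x))+o(\|h\|^2),&&i\in J\setminus\{0\}.\label{E3}
\end{align}
If the Hessians are Lipschitz near $x^*$, the $o$-terms can be omitted.
\end{lemma}

\begin{proof}
The matrix $N(x^*)$ has full column rank, so $P$ and $N^\dagger$ are Lipschitz
near $x^*$. Now \eqref{E0} follows from $f_B(x)=N(x^*)^Th+O(\|h\|^2)$. Estimate
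\eqref{E1} follows from \eqref{E0} and $P^*g_i^*=0$. Finally,
\[
\hat g_i(x)=P(x)\nabla L_i(x),\qquad\hat f_i(x)=L_i(x)+O(\|h\|\,\|f_B(x)\|).
\]
Expand $L_i$ at $x^*$, note that $L_i(x^*)=0$ for $i\ne0$, and replace $h$ by
$P^*h$ using \eqref{E0}.
\end{proof}

\begin{lemma}\label{lem:proc}
Suppose that Step 5 is executed at a large index $k_0$.

(i) Every $(u,\rho)\in\cM_{k_0}$ satisfies $\|u-x^*\|=O(\rho)$ and
$f_B(u)=O(\rho^2)$.

(ii) Let $r\ge1$. If Procedure~\ref{proc} is run with $\cM\supseteq\cM_{k_0}$ and
$y$ close enough to $x^*$, then $1/\sigma=O(\nu_{k_0})$.

(iii) In any run of the procedure with $\nu$ small and $y,z^0$ within $O(\nu)$ of
$x^*$, we have $\|z^2-z^0\|=O(\|f_B(z^0)\|)$ and
$\|f_B(z^2)\|=O(\nu^2\|f_B(z^0)\|)$.
\end{lemma}

\begin{proof}
(i) The base point $y^0$ of Step 5 comes from one Newton step for $f_B=0$, so
$y^0-x^*=O(\nu_{k_0})$ and $f_B(y^0)=O(\nu_{k_0}^2)$. The other points differ from
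$y^0$ by vectors of length $\nu_{k_0}$ in $\ker N(y^0)^T$.

(ii) Put $\rho:=\nu_{k_0}$. Subtract the row \eqref{row1} of $y^0$ from that of
$y^0+\rho Z_j$. By (i) and \eqref{E2}, the difference is
$\rho^{-1}(M_iZ_j+o(1))^T$. Also $\sum_jZ_jZ_j^T=P^*+o(1)$. So for a unit vector
$d\in\ker N(y)^T$,
\[
4(r+1)\rho^2\|Ed\|^2\ge\sum_{i\in J}\|M_id\|^2-o(1).
\]
The right side is bounded away from zero by \eqref{inj}, since $\|P^*d\|$ is
close to $1$.

(iii) We have $z^{j+1}-z^j=O(\|f_B(z^j)\|)$ and
$f_B(z^j)+N(y)^T(z^{j+1}-z^j)=0$. On the segment from $z^j$ to $z^{j+1}$,
$N=N(y)+O(\nu)$. Hence $f_B(z^{j+1})=O(\nu\|f_B(z^j)\|)$.
\end{proof}

\begin{theorem}\label{thm:super}
Under Assumptions~\ref{as1}, \ref{as2} and \ref{as3}, for any $w_0,\dots,w_n$,
Step 6 is executed only finitely often and
$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.
\end{theorem}

\begin{proof}
If $x^{k+1}$ is produced by Step 4, then $\nu_{k+1}\le\nu_k/K_k$, and
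$K_k\to\infty$. By Lemma~\ref{lem:eb}, it therefore suffices to show that a late
execution of Step 5 returns an acceptable $z$ with $z-x^*=o(\nu)$, where
$\nu=\nu_k$.

Put $d^*:=P(y)(x^*-y)$. By Lemma~\ref{lem:proc}(i) and \eqref{E0},
$y+d^*-x^*=O(\nu^2)$. If $r=0$, then $d=d^*=0$. Otherwise, Lemma~\ref{lem:exp}
and the symmetry of $M_i$ show that the brackets in \eqref{row1} and \eqref{row2}
are $o(\nu^2)$ at $d^*$. The weighted residual at $d^*$ is thus $o(1)$, and
$1/\sigma=O(\nu)$. Hence $d-d^*=o(\nu)$. In both cases $\delta=O(K^3\nu^2)$, so
$z^0-x^*=o(\nu)$.

Since $N(y)^T(z^0-y)=0$, we have $f_B(z^0)=O(\nu^2)$. Lemma~\ref{lem:proc}(iii)
and $K\delta^2=o(\nu^2)$ give $z^3-x^*=o(\nu)$ and $\Delta(z^3)=o(\nu^2)$. By
\eqref{E1}, both $\varphi(z^3)$ and $F(z^3)-F(x^*)$ are $o(\nu^2)$. By
\eqref{repair}, $z\in\Omega^+$. Also $z-x^*=o(\nu)$ and
$F(z)=F(x^*)+o(\nu^2)$. Now \eqref{QG} gives $F(x^k)-F(z)\ge ae_k^2-o(\nu^2)$,
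while $(\nu+\|z-x^k\|)^3=O(\nu^3)$. So $z$ is acceptable.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{as1}, \ref{as2} and \ref{as3} hold. Suppose that the
Hessians $\nabla^2f_i$ are Lipschitz near $x^*$ and that $w_0,\dots,w_n$ are
admissible, as is true for almost every choice.

(i) For large $k$, Step 5 is executed only when $k$ is a power of two. Every
other late iteration evaluates the gradients at one point and function values at
no more than three. The first $k$ iterations use $k+O(\log k)$ gradient
evaluations.

(ii) There is $C$ such that, for large $k$,
\begin{equation}\label{rate}
\|x^{k+1}-x^*\|\le C\,\big|\ln\|x^k-x^*\|\big|^3\,\|x^k-x^*\|\,\|x^{k-\kappa}-x^*\| .
\end{equation}

(iii) The R-order is at least $\tau_\kappa$, both per iteration and per gradient
evaluation. If $\kappa=0$, the Q-order is at least $2$, that is,
$e_{k+1}=O(e_k^t)$ for every $t<2$.
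\end{theorem}

\begin{proof}
First let $r=0$, so that $\kappa=0$ and $\|x-x^*\|\asymp\|f_B(x)\|$ near $x^*$.
In Steps 4 and 5 we have $z^0=y$ and $f_B(y)=O(\nu_k)$.
Lemma~\ref{lem:proc}(iii) gives $z-x^*=O(\nu_k^3)$. By \eqref{repair},
\eqref{QG} and Lemma~\ref{lem:eb}, all the tests are passed. Values are needed
only at $z^1$, $z^3$ and $z$. This proves (i) and (ii) for $r=0$.

Now let $r\ge1$. Let $k_0$ be a large power of two, let $k_0\le k<2k_0$, and put
$k':=\max\{k_0,k-\kappa\}$. Write $\delta_k$ for the value of $\delta$ at
iteration $k$. We prove by induction on $k$ that the first trial point of
iteration $k$ is accepted, that it equals $z^3$, and that
\begin{gather}
x^{k+1}-x^*=\delta_k(P^*w_k+o(1)),\qquad\nu_{k+1}\asymp\delta_k,\label{I1}\\
\nu_k^2\le\nu_{k+1}\le\nu_k/K_k,\qquad
\|f_B(x^{k+1})\|\le K_{k+1}^2\nu_{k+1}^2 .\label{I2}
\end{gather}
All estimates are uniform in $k$, and $o(1)$ refers to $k_0\to\infty$. Constants
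do not accumulate, because earlier iterations enter only through \eqref{I2} and
through \eqref{I1}, whose $o(1)$ term is as small as we please. Write
$\nu:=\nu_k$, $K:=K_k$ and $\delta:=\delta_k$.

\emph{The stored points.} Lemmas~\ref{lem:eb} and \ref{lem:proc}(i), and
\eqref{I2} for the earlier indices, show that the pair $(y,\nu)$ and every pair
$(u,\rho)\in\cM$ satisfy
\begin{equation}\label{H}
\rho\ge\nu,\qquad\|u-x^*\|=O(\rho),\qquad\Delta(u)=O(K^2\rho^2).
\end{equation}
Also $\nu\ge\nu_{k'}^{2^\kappa}$, so $K\le2^\kappa K_{k'}$. Therefore
\begin{equation}\label{small}
K^j\nu_{k'}=o(1)\quad\text{for every fixed }j .
\end{equation}

\emph{Conditioning.} We claim that $1/\sigma=O(\nu_{k'})$. If $k'=k_0$, this is
Lemma~\ref{lem:proc}(ii). Otherwise, \eqref{I1}, \eqref{I2} and \eqref{E2} give
\[
\hat g_i(x^l)=\delta_{l-1}(M_iw_{l-1}+o(1)),\qquad
\delta_{l-1}\asymp\nu_l,\qquad k-\kappa\le l\le k .
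\]
For $l<k$ we also have $\hat g_i(x^k)=O(\nu)=o(\nu_l)$. Hence $E$ contains rows
$\theta_l(M_iw_{l-1}+o(1))^T$ with
$\theta_l\asymp1/\nu_l\ge1/\nu_{k-\kappa}$. They come from \eqref{row1} for
$k-\kappa\le l<k$ and $i\in J$, and from \eqref{row2} for $l=k$ and
$i\in J\setminus\{0\}$. By admissibility, these vectors $M_iw_{l-1}$ span $T$.
Only finitely many such families occur, and $P(y)=P^*+o(1)$. The claim follows.
With \eqref{small}, it gives
\begin{equation}\label{delta}
K^3\nu^2\le\delta=O(K^3\nu\,\nu_{k'}),\qquad K\delta=o(\nu).
\end{equation}

\emph{The least-squares error.} Put $h:=y-x^*$ and $d^*:=-P(y)h$. Then
$d^*=O(\nu)$ and $d^*=-h+O(K^2\nu^2)$. By \eqref{E2} and \eqref{H}, the bracket
in \eqref{row1} at $d^*$ equals
\[
-(M_i(u-y))^Th+(M_ih)^T(u-y)+O(K^2\rho^2\nu+K^2\rho\nu^2)=O(K^2\rho^2\nu).
\]
By \eqref{E2} and \eqref{E3}, the bracket in \eqref{row2} equals
$-h^TM_ih+h^TM_ih+O(K^2\nu^3)$. The number of rows is bounded, so the weighted
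residual at $d^*$ is $O(K^2\nu)$. Thus $\|d-d^*\|=O(K^2\nu/\sigma)$, and
\[
y+d-x^*=O(K^2\nu/\sigma+K^2\nu^2)=O(\delta/K).
\]

\emph{The corrections.} It follows that $z^0-x^*=\delta(P^*w_k+o(1))$. Since
$N(y)^T(z^0-y)=0$, we have $f_B(z^0)=O(K^2\nu^2)$. By Lemma~\ref{lem:proc}(iii)
and \eqref{delta},
\[
z^2-z^0=O(K^2\nu^2)=O(\delta/K),\qquad f_B(z^2)=O(K^2\nu^4)=O(\delta^2).
\]
So $\Delta(z^2)=O(\delta^2)$. By \eqref{E1},
$f_i(z^3)\le O(\delta^2)-(1-o(1))K\delta^2<0$ for $i\in A$. The other constraints
are inactive near $x^*$. Hence $z=z^3\in\Omega^+$, and
\[
z-x^*=\delta(P^*w_k+o(1)),\qquad f_B(z)=O(K\delta^2),\qquad
F(z)-F(x^*)=O(K\delta^2)=o(\nu^2).
\]

\emph{Acceptance.} As in Theorem~\ref{thm:super}, the last estimate and
\eqref{QG} show that $z$ is acceptable. Since $P^*w_k\ne0$, Lemma~\ref{lem:eb}
gives $\nu_c(z)\asymp\delta$. By \eqref{delta},
$\nu^2\le\nu_c(z)\le\nu/K$ for large $k_0$. So $x^{k+1}=z$. Finally,
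$\|f_B(z)\|=O(K\nu_{k+1}^2)\le K_{k+1}^2\nu_{k+1}^2$ for large $k_0$. This
completes the induction.

An iteration that ends in Step 4 now evaluates only $f_B$ at $z^0$ and $z^1$, and
all functions and gradients at $x^{k+1}$. This proves (i). By \eqref{I1} and
\eqref{delta}, $e_{k+1}=O(K_k^3e_ke_{k'})$. Since $e_k$ eventually decreases,
$e_{k'}\le e_{k-\kappa}$. Also $K_k\asymp|\ln e_k|$. This proves (ii).

For (iii), with any $r$, put $s_k:=-\ln e_k$. For each $\epsilon>0$, \eqref{rate}
gives $s_{k+1}\ge(1-\epsilon)s_k+s_{k-\kappa}$ for large $k$. For $\kappa=0$ this
is the claim on the Q-order. Given $1<t<\tau_\kappa$, choose $\epsilon$ with
$t^{\kappa+1}\le(1-\epsilon)t^\kappa+1$. Induction gives $s_k\ge t^k/C$ for some
$C$ and all large $k$. By (i), counting gradient evaluations instead of
iterations does not change the R-order.
\end{proof}

\section{Examples and a lower bound}\label{sec5}

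We first evaluate the index. The operators $M_i$, $i\in J$, can be varied freely
by adding quadratic terms to the corresponding $f_i$. This does not change the
values or gradients at $x^*$.

\begin{proposition}\label{prop:generic}
We always have $\lfloor r/q\rfloor\le\kappa\le r$. Equality holds on the left for
all tuples $(M_i)_{i\in J}$ of symmetric operators on $T$ outside a proper
algebraic set. For such tuples, $\kappa=0$ if and only if $|A|\ge n$.
\end{proposition}

\begin{proof}
Counting dimensions in \eqref{span} gives $q-1+\kappa q\ge r$, that is,
$\kappa\ge\lfloor r/q\rfloor$. For the second claim, it suffices to find one
tuple and vectors $v_l$ that satisfy \eqref{span} with $j=\lfloor r/q\rfloor$.
Then a suitable minor is a nonzero polynomial in $(M_i)$. The case $r=0$ is
trivial, and for $q=1$ we take $M_0$ to be the identity on $T$.

Let $q\ge2$ and $r\ge1$, so that $j+1\le r$. Take orthonormal
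$v_0,\dots,v_j\in T$, with span $V$. Let one $M_i$ with $i\ne0$ be the identity
on $T$; it contributes $V$ to \eqref{span}. The other operators contribute
$(q-1)(j+1)-1\ge r-j-1$ vectors $M_iv_l$. These can be prescribed arbitrarily in
$T\cap V^\perp$, because $M=\sum_l(b_lv_l^T+v_lb_l^T)$ satisfies $Mv_l=b_l$
whenever all $b_l\perp V$. We choose them to span $T\cap V^\perp$.

Finally, $r<q$ is equivalent to $|A|\ge n$.
\end{proof}

\begin{example}
The following problem is of the type introduced in \cite{A1}:
\[
\min x_3\quad\text{s.t.}\quad
\pm3(x_1^2-x_2^2)-x_1^2-x_2^2\le x_3,\qquad\pm6x_1x_2-x_1^2-x_2^2\le x_3 .
\]
Every constraint gradient has third component $-1$, so Assumption~\ref{as1}
holds. Feasible points satisfy $x_3\ge(3/\sqrt2-1)(x_1^2+x_2^2)$, which gives
quadratic growth at $0$. For every multiplier, the Hessian of the Lagrangian has
trace $-4$ on the critical cone $T=\{d:d_3=0\}$. So SOSC fails for every
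multiplier, and the theorems of \cite{GBJ,FS,WWH} do not apply. The space $\cH_0$
consists of all traceless symmetric operators on $T$, so $\kappa=0$.
Theorem~\ref{thm:main} gives Q-order at least $2$ from first derivatives.
\end{example}

We next show that the index nearly determines the best possible order. Fix a
point $x^*$ as in Section~\ref{sec4}, and identify $T$ with $\R^r$. In the
variables $(\xi,\zeta)\in\R^B\times\R^r$, consider the problems with data
\begin{equation}\label{model}
\begin{aligned}
&f_0=\pi_0^T\xi+\|\xi\|^2+\psi_0(\zeta),\qquad f_i=\xi_i\quad(i\in B),\\
&f_i=\pi_i^T\xi+\psi_i(\zeta)\quad(i\in J\setminus\{0\}).
\end{aligned}
\end{equation}
Each constraint keeps its type, equality or inequality. These problems satisfy
Assumption~\ref{as1}(ii) everywhere: the $\xi$-components of their constraint
gradients obey the same linear relations as the $g_i^*$, $i\in A$.

A deterministic first-order method chooses query points $\zeta^1,\zeta^2,\dots$,
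each as a function of the earlier answers. The answer to a query consists of all
the values $\psi_i(\zeta^k)$ and gradients $\nabla\psi_i(\zeta^k)$. The rest of
\eqref{model} is known to the method.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ be such that $\cH v_1+\dots+\cH v_s\ne T$ for all $v_1,\dots,v_s$. If
$\kappa\ge2$, one can take $s=\kappa-1$. For every deterministic first-order
method there are $C^3$ functions $\psi_i$, with bounded second and third
derivatives, that have the following properties.

(i) Problem \eqref{model} has a unique global minimizer $(0,\zeta^*)$. Quadratic
growth holds there, and $r$, $q$, $\kappa$ are the same as at $x^*$.

(ii) For some $C$ and all $k\ge1$, we have
$\|\zeta^k-\zeta^*\|\ge\exp(-C\tau_{s-1}^k)$.
\end{theorem}

\begin{proof}
Put $\beta:=a_2/(18\max_i\|M_i\|)$, with $a_2$ from \eqref{inj}. Let
$0<\epsilon<\beta/2$ be small. Constants in $O(\cdot)$ will not depend on $k$ or
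$\epsilon$. Define $\alpha_k:=1$ for $k\le0$ and, for $k\ge1$,
\[
\eta_k:=\epsilon2^{-k}\alpha_{k-s},\qquad\alpha_k:=\eta_k\alpha_{k-1},\qquad
\rho_k:=\beta\alpha_{k-s}.
\]
Then $\sum_{j>l}\alpha_j\le\epsilon\alpha_l$ for $l\ge0$. The numbers
$\ln(1/\alpha_k)$ satisfy a linear recurrence with characteristic equation
$t^s=t^{s-1}+1$ and an inhomogeneous term linear in $k$. So there is
$C_\epsilon$ with $\ln(1/\alpha_k)\le C_\epsilon\tau_{s-1}^k$.

Fix a smooth function $\chi$ that equals $1$ on the ball of radius $1/2$ about
$0$ and is supported in the open unit ball. We construct centres $z_k$, matrices
$U_k$ with $\|U_k-\mathrm{Id}\|\le1/2$, quadratics
\[
Q_i^k(\zeta):=\tfrac12(\zeta-z_k)^TU_k^TM_iU_k(\zeta-z_k),
\]
and functions $\psi_i^k$. We start with $z_0=0$, $U_0=\mathrm{Id}$ and
$\psi_i^0=Q_i^0$. Let $S_k$ be the affine hull of the points $\zeta^l$ with
$\max\{0,k-s\}<l\le k$. We maintain
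\begin{equation}\label{far}
\dist(z_k,S_k)\ge2\beta\alpha_k\qquad(k\ge1).
\end{equation}

\emph{Moving the centre.} Suppose that the method asks $\zeta^k$. Let $V$ be the
span of the at most $s$ vectors $\zeta^l-z_{k-1}$, $\max\{0,k-s\}<l\le k$. By the
choice of $s$, there is a unit vector $v$ orthogonal to
$U_{k-1}^TM_iU_{k-1}V$ for all $i$. For some $i$, \eqref{inj} gives
$|v^TU_{k-1}^TM_iU_{k-1}v|\ge a_2/4$. These matrices have norm at most
$\frac94\max_i\|M_i\|$, so $\dist(v,V)\ge2\beta$. Put $z_k:=z_{k-1}-\alpha_kv$.
Since $S_k\subseteq z_{k-1}+V$, \eqref{far} holds.

\emph{Hiding the move.} For $k\ge2$ we have
$\dist(z_k,S_{k-1})\ge\beta\alpha_{k-1}$. So there is an affine function $\phi$
that vanishes on $S_{k-1}$, with $\phi(z_k)=\alpha_k$ and
$\|\nabla\phi\|\le\eta_k/\beta$. For $k=1$ take $\phi\equiv\alpha_1$. Put
$U_k:=U_{k-1}(\mathrm{Id}+v\nabla\phi^T)$. Then
$\|U_k-\mathrm{Id}\|=O(\epsilon)\le1/2$, and
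\[
Q_i^k(\zeta)=Q_i^{k-1}(\zeta+\phi(\zeta)v).
\]
Define
\[
\psi_i^k:=\psi_i^{k-1}+\chi\Big(\frac{\cdot-z_k}{\rho_k}\Big)\,(Q_i^k-Q_i^{k-1}),
\]
and answer the $k$th query with $\psi_i^k$.

The earlier answers are unchanged. If $k-s<l<k$, then $\phi(\zeta^l)=0$ and
$v^T\nabla Q_i^{k-1}(\zeta^l)=0$. So $Q_i^k-Q_i^{k-1}$ and its gradient vanish at
$\zeta^l$. If $l\le k-s$, then \eqref{far} gives
$\|\zeta^l-z_k\|\ge(2\beta-\epsilon)\alpha_l\ge\rho_k$, so $\zeta^l$ is outside
the support of the cutoff.

\emph{The limit.} The quadratic $Q_i^k-Q_i^{k-1}$ has Hessian $O(\eta_k)$. At
$z_k$ its value is $O(\alpha_k^2)$ and its gradient is $O(\alpha_k)$, where
$\alpha_k\le\eta_k\rho_k/\beta$. Hence the derivatives of order $j\le3$ of
$\psi_i^k-\psi_i^{k-1}$ are $O(\eta_k\rho_k^{2-j})=O(\epsilon2^{-k})$. So the
$\psi_i^k$ converge, with three derivatives, to functions $\psi_i$ that reproduce
all the answers. These have bounded third derivatives, and
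$\|\nabla^2\psi_i-M_i\|=O(\epsilon)$ everywhere.

Let $\zeta^*:=\lim z_k$ and $U:=\lim U_k$. Since
$\|\zeta^*-z_k\|\le\epsilon\alpha_k<\rho_k/2$ for every $k$, we have
$\psi_i^k=Q_i^k$ near $\zeta^*$. Therefore
\[
\psi_i(\zeta^*)=0,\qquad\nabla\psi_i(\zeta^*)=0,\qquad
\nabla^2\psi_i(\zeta^*)=U^TM_iU .
\]
The linear relations among the gradients at $(0,\zeta^*)$ are thus the same as at
$x^*$. So are the multipliers, $r$ and $q$. The index is invariant under the
congruence by $U$.

For feasible $(\xi,\zeta)$ and small $\epsilon$, \eqref{inj} gives
\[
f_0(\xi,\zeta)\ge\|\xi\|^2+\max_{\mu\in\Lambda^*}\sum_{i\in J}\mu_i\psi_i(\zeta)
\ge\|\xi\|^2+\tfrac14a_1\|\zeta-\zeta^*\|^2 .
\]
This proves (i). Finally, \eqref{far} gives
$\|\zeta^k-\zeta^*\|\ge\beta\alpha_k$, which proves (ii).
\end{proof}

In the setting of Theorem~\ref{thm:main} with $r\ge1$, the extra values used in
Step 4 are those of $f_B$. In \eqref{model} these are known coordinates, so $k$
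iterations of Algorithm~\ref{alg} make $k+O(\log k)$ queries. Thus, for
$\kappa\ge2$, the algorithm attains $\tau_\kappa$, and no method in this model
can guarantee more than $\tau_{\kappa-2}$. The ratio
$\ln\tau_{\kappa-2}/\ln\tau_\kappa$ tends to $1$ as $\kappa\to\infty$.

For instance, let $r=100$. If $q=1$, no deterministic first-order method can
guarantee an order above $\tau_{98}<1.04$. With generic Hessians,
Algorithm~\ref{alg} has order at least $1.618$ when $q\ge51$, and at least $2$
when $q\ge101$.

\section{Conclusions}\label{sec6}

The global and Q-superlinear convergence proved in \cite{GBJ} can be obtained, by
a different first-order algorithm, from an MFCQ-type condition, quadratic growth
and bounded iterates. With Lipschitz Hessians, the order per gradient evaluation
is at least $\tau_\kappa$. Dependent active constraints generically lower
$\kappa$ and so raise the order, and the lower bound shows that this description
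is sharp to within two units of the index.

Some limitations remain. A constraint qualification is needed, unlike in the
local theory of stabilized SQP. For data that are only $C^2$, an iteration may
cost up to $n+3$ gradient evaluations. The results are asymptotic and assume exact
arithmetic, and we report no numerical experiments. The exact optimal order
between $\tau_\kappa$ and $\tau_{\kappa-2}$ is not determined here.

\end{document}
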